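# Dropout Variance Is Inverse in the Width and Doubly Exponential in the Decoder Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** This work determines how fast a wide dropout network can become deterministic. Ziyin et al. showed that the predictive variance of an optimized network vanishes as the width $d$ of its dropout layer grows, by an averaging argument that gives the rate $O(1/d)$. We prove a matching lower bound for ReLU decoders, with no restriction on the encoder, the depth or the weights. For a decoder with $D$ neurons, skip connections allowed, and $N$ generic labels, the variance is $\Theta(1/d)$ if $N>1+D(D+1)/2$ and is exponentially small otherwise. For at least $(D+1)(D+2)$ random labels, the constant in front of $1/d$ is $\exp(-2^{D+O(\log D)})$. Hence about $\log_2\log d$ decoder neurons are necessary and sufficient to improve the exponent. To within one neuron, $\lceil\log_2 d\rceil$ are necessary and sufficient to match the best decoder of any kind. The lower bounds rest on a version of the Alon–Füredi covering theorem for slabs.

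## 1 Introduction

Dropout makes the output of a network random. The spread of this output serves both as a regularizer (Srivastava et al., 2014) and as an estimate of uncertainty (Gal and Ghahramani, 2016). Ziyin et al. (2022) proved that, at a global minimum of the squared loss, the spread on the training set disappears as the width $d$ of the stochastic layer tends to infinity. Their proof copies hidden units and averages the copies, which gives a variance of $O(1/d)$. They compare their experiments with this rate, but their argument does not say whether a global minimum can do better.

The answer depends on the part of the network after the dropout layer, which we call the decoder. For a linear decoder, the Cauchy–Schwarz inequality shows that averaging is optimal. A nonlinear decoder has other options. It can flatten its response near a label, or it can detect which units were dropped and correct for them. Since its weights may grow with $d$, it cannot be analyzed by linearization.

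In this work, we measure how much a ReLU decoder can gain over averaging.

1. A decoder with $K$ affine pieces has variance $\Omega_K(1/d)$ wherever the mean prediction stays away from $K$ exceptional values. This holds for all weights and all inputs (Theorem 1).
2. For a decoder of fixed size and generic labels, the optimal rate is either $1/d$ or exponential. We find the exact number of labels at which it switches (Theorem 2).
3. In the first case, the constant in front of $1/d$ is doubly exponentially small in the number of neurons. Roughly, each additional neuron squares it (Theorem 3).
4. A decoder of logarithmic size can undo every mask that leaves at least one unit alive. We find the required size to within one neuron (Theorem 4).

## 2 Related Works

Averaging independent copies is the standard way to remove dropout noise. Besides Ziyin et al. (2022), it underlies the approximation theorems of Foong et al. (2020) and Manita et al. (2022). When the map after dropout is linear, the variance is an explicit regularizer (Cavazza et al., 2018; Mianjy and Arora, 2019; Arora et al., 2020), and the one-piece case of Theorem 1 is immediate from its formula. Zlokapa et al. (2022) build ReLU networks that correct synaptic failures with concatenated repetition codes.

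The closest lower bound is due to Yao (2026). In that model, every edge is subject to dropout, including the edges into the output. Accuracy $\varepsilon$ with small failure probability $\delta$ then requires order $\varepsilon^{-2}\log(1/\delta)$ output edges, whatever the weights. The proof reduces the output to a single Bernoulli sum, trims its large coefficients and applies a small-ball estimate. In the model of Ziyin et al., a whole network acts after the noise and can choose among many Bernoulli sums after seeing the mask. We must therefore show that all of these sums fail at once. To our knowledge, no lower bound of order $1/d$ was known for such decoders with unrestricted weights.

Our starting point is the theorem of Alon and Füredi (1993) that $K$ hyperplanes missing the origin leave at least a $2^{-K}$ fraction of the Boolean cube uncovered. We extend it to slabs by combining three known ideas:

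- Splitting off large coefficients is used for essential covers of the cube (Linial and Radhakrishnan, 2005; Yehuda and Yehudayoff, 2024).
- Generating all coefficients from a maximal independent set comes from inverse Littlewood–Offord theory (Tao and Vu, 2009).
- Replacing a real linear form by an integer one through Diophantine approximation follows Frank and Tardos (1987).

Our constructions use the fact that depth can create exponentially many affine pieces (Montúfar et al., 2014; Telgarsky, 2016). They imitate the normalization of a floating-point number by binary shifts.

## 3 Main Result

Throughout, $p\in(0,1)$ is the keep probability, $q=1-p$, and $\sigma(t)=\max(t,0)$. The letters $C,c$ denote positive constants that depend only on $p$ and may change between statements. Outputs are scalar. For vector outputs, the lower bounds apply to each coordinate.

### 3.1 Problem Setting

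**Definition 1** (Dropout network). A dropout network of width $d$ is a function
$$f(x,\epsilon)=g\big(W(\epsilon\odot h(x))\big),$$
where $h(x)\in\mathbb R^d$ is the encoder, $W$ is a matrix, $g$ is the decoder, and $\epsilon_1,\dots,\epsilon_d$ are independent Bernoulli$(p)$ variables.

This is the architecture of Ziyin et al., with the usual factor $1/p$ absorbed into $W$.

**Definition 2** (Pieces and intercepts). A decoder $g$ has $K$ pieces if there are affine functions $g_1,\dots,g_K$ with $g(z)\in\{g_1(z),\dots,g_K(z)\}$ for every $z$. The numbers $c_k=g_k(0)$ are its intercepts.

We do not assume continuity. The definition covers ReLU, leaky ReLU, hard tanh and maxout networks. To count neurons, we use the most general feedforward ReLU architecture.

**Definition 3** ($D$-neuron decoder). On input $z=(z_0,\dots,z_D)$, a $D$-neuron decoder computes
$$u_k=\sigma\Big(z_k+b_k+\sum_{1\le l<k}w_{kl}u_l\Big)\quad(1\le k\le D),\qquad g(z)=z_0+b_0+\sum_{k=1}^D w_{0k}u_k .$$
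Its parameters are $\theta=(b,w)$.

Since $W$ is arbitrary, every ReLU perceptron with $D$ hidden neurons in total is a special case. For $S\subseteq\{1,\dots,D\}$, replace $\sigma$ by the identity at the neurons in $S$ and by zero at the others. This gives an affine function $g_S$ with intercept
$$c_S(\theta)=b_0+\sum_{r\ge1}\ \sum_{\substack{k_1<\dots<k_r\\ k_1,\dots,k_r\in S}} w_{0k_r}w_{k_rk_{r-1}}\cdots w_{k_2k_1}b_{k_1}. \tag{1}$$
We have $g(z)=g_S(z)$ when $S$ is the set of neurons active at $z$. Thus $g$ has $2^D$ pieces.

Fix a training set $\{(x_i,y_i)\}_{i=1}^N$. Let $\bar y$ be the mean label, and suppose that $s_y^2=\frac1N\sum_i(y_i-\bar y)^2$ is positive. The loss and the predictive variance are
$$\mathcal L=\frac1N\sum_i\mathbb E_\epsilon\big(f(x_i,\epsilon)-y_i\big)^2,\qquad \mathcal V=\frac1N\sum_i\operatorname{Var}_\epsilon f(x_i,\epsilon)\le\mathcal L .$$

**Assumption 1** (The encoder can interpolate). The encoder can assign arbitrary vectors in $[0,\infty)^d$ to $x_1,\dots,x_N$.

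For distinct inputs, one hidden layer of $N$ ReLUs before the dropout layer is enough. Indeed, if we project the inputs injectively onto a line and put one kink just before each, the feature matrix is triangular and invertible. Only our constructions use this assumption. Theorem 1 and Corollary 1 hold for every encoder.

**Definition 4** (Optimized network). Let $\mathcal L^*(d,D)$ be the infimum of $\mathcal L$ over dropout networks of width $d$ with a $D$-neuron decoder. Such a network is optimized if $\mathcal L\le2\mathcal L^*(d,D)$.

When all units are dropped, the output is $g(0)$ for every input. Hence, for a decoder of any kind,
$$\mathcal L\ge q^d s_y^2. \tag{2}$$
In particular, optimized networks exist even when the infimum is not attained. Every global minimizer is optimized.

### 3.2 A Lower Bound for Arbitrary Weights

**Theorem 1.** *Let $\kappa_K=(2K)^{-CK}$, with $C=C(p)$ sufficiently large. Let $f$ be a dropout network of width $d$ whose decoder has $K$ pieces, with intercepts $c_1,\dots,c_K$. Then, for every input $x$ and every $y\in\mathbb R$,*
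$$\mathbb E_\epsilon\big(f(x,\epsilon)-y\big)^2\ \ge\ \frac{\kappa_K}{d}\,\min_k\,(y-c_k)^2 .$$
*In particular, $\operatorname{Var}_\epsilon f(x,\epsilon)\ge\frac{\kappa_K}{d}\min_k(\mathbb E_\epsilon f(x,\epsilon)-c_k)^2$.*

*Proof Sketch.* The masks on which a given piece is close to $y$ form a slab that misses the origin. We find a set of $O(K^3)$ coordinates such that each slab either is essentially determined by them or is unlikely whatever their values. On these few coordinates, a very thin slab either has negligible probability or has all its vertices on an exact hyperplane. The Alon–Füredi theorem then leaves a set of masks, of probability at least $c^K$, on which every piece is inaccurate. Appendix A.1 contains the complete argument. $\square$

Section 3.4 shows that $\kappa_K$ cannot be replaced by anything larger than $q^K/p$ when $K$ is a power of two. Thus $\log(1/\kappa_K)$ is optimal up to a factor $O(\log K)$.

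**Remark.** The upper bound of Ziyin et al. uses only two moments of the noise, but no lower bound can hold in that generality. Take multiplicative noise with values $1/2$ and $\beta=1+2q/p$ and with mean $1$. It has the same mean and variance as $\epsilon_j/p$. Encode a label $y\in[0,1]$ in one unit as $1+y$. The continuous decoder that equals $2z-1$ for $z\le1$, equals $z/\beta-1$ for $z\ge\beta$, and is affine in between recovers $y$ exactly. For this noise, two neurons give zero loss at width $1$.

### 3.3 Convergence with a Fixed Decoder

By Theorem 1, a fixed decoder can beat the rate $1/d$ only if its intercepts approach all the labels. We measure its ability to do so by
$$\Delta_D^2=\inf_\theta\frac1N\sum_i\min_S\big(y_i-c_S(\theta)\big)^2 .$$
This quantity does not depend on $d$.

**Corollary 1.** *Every dropout network with a $D$-neuron decoder has $\mathcal L\ge\kappa_{2^D}\Delta_D^2/d$. If $\mathcal L\le\Delta_D^2/4$, then also $\mathcal V\ge\kappa_{2^D}\Delta_D^2/(4d)$.*

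*Proof.* For the first claim, average Theorem 1 over the training set. For the second, let $\mu_i=\mathbb E_\epsilon f(x_i,\epsilon)$, so that $\frac1N\sum_i(\mu_i-y_i)^2\le\mathcal L$. By the triangle inequality, the root mean square distance from the $\mu_i$ to the set of intercepts is at least $\Delta_D-\sqrt{\mathcal L}\ge\Delta_D/2$. Now apply Theorem 1 with $y=\mu_i$. $\square$

The corollary applies to any weights that fit the data, including local minima and solutions found with weight decay. The next result says when $\Delta_D$ is positive.

**Theorem 2.** *Fix $p$, $D$ and the training set, and let $N_D=1+D(D+1)/2$. Under Assumption 1, the following hold as $d\to\infty$.*

*(a) If the labels take at most $N_D$ distinct values, then $\mathcal L^*(d,D)$ and the variance $\mathcal V$ of every optimized network are $e^{-\Theta(d)}$.*

*(b) If $N>N_D$, there is a nonzero polynomial $F$, depending only on $N$ and $D$, such that both quantities are $\Theta(1/d)$ whenever $F(y_1,\dots,y_N)\ne0$. In particular, this holds for almost all labels.*

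*Proof Sketch.* After the rescaling symmetries are removed, the $2^D$ intercepts depend on only $N_D$ parameters. They therefore cannot approach more than $N_D$ generic labels. Conversely, the $N_D$ intercepts with $|S|\le2$ can be given any distinct values, and the decoder is constantly equal to each of them along a suitable ray. See Appendix A.2. $\square$

Thus, once there are more than $N_D$ generic labels, the rate that comes out of the proof of Ziyin et al. cannot be improved for any ReLU decoder with $D$ neurons.

### 3.4 Convergence with a Growing Decoder

Ziyin et al. also allow the decoder to grow with the width. In that regime, the constant $\kappa_{2^D}$ matters. It is doubly exponentially small in $D$, and the following construction shows that it has to be.

**Proposition 1** ($D$ neurons select among $2^D$ inputs). *For $M>1$, there are bias-free ReLU networks $G_M:\mathbb R^{2^D}\to\mathbb R$, with $D$ neurons and skip connections, such that*
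$$\lim_{M\to\infty}G_M(\xi_0,\dots,\xi_{2^D-1})=\xi_{j^*}\qquad\text{for every }\xi\in[0,\infty)^{2^D}.$$
*Here $j^*$ is the largest index with $\xi_{j^*}>0$, and $j^*=0$ if $\xi=0$.*

*Proof.* Let $e_k(j)=2^k\lfloor j/2^k\rfloor$. Then $e_{k-1}(j)-e_k(j)=2^{k-1}\beta_k(j)$, where $\beta_k(j)$ is the $k$-th binary digit of $j$, counted from the least significant. Put $v_0=\sum_j M^j\xi_j$. For $k=1,\dots,D$, put
$$\tau_k=M^{-2^{k-1}},\qquad \gamma_k=2\sum_{j:\,\beta_k(j)=1}M^{e_{k-1}(j)}\xi_j,\qquad v_k=\tau_kv_{k-1}+(1-\tau_k)\,\sigma(v_{k-1}-\gamma_k).$$
Each step uses one neuron, whose input is a linear combination of $\xi$ and the earlier neurons. We set $G_M=v_D$ and prove by induction that $M^{-e_k(j^*)}v_k\to\xi_{j^*}$. The case $k=0$ is clear.

Suppose that $\beta_k(j^*)=1$. Then $\xi_{j^*}>0$, and $\gamma_k\ge2M^{e_{k-1}(j^*)}\xi_{j^*}>v_{k-1}$ for large $M$. Hence $v_k=\tau_kv_{k-1}$, which gives the claim.

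Suppose that $\beta_k(j^*)=0$, so that $e_k(j^*)=e_{k-1}(j^*)$. Every $j$ that contributes to $\gamma_k$ is smaller than $j^*$ and differs from it in digit $k$. Therefore $e_{k-1}(j)<e_{k-1}(j^*)$, and $M^{-e_k(j^*)}\gamma_k\to0$. It follows that $M^{-e_k(j^*)}v_k\to\sigma(\xi_{j^*})=\xi_{j^*}$.

Since $e_D(j^*)=0$, the proposition follows. $\square$

Now let $K=2^D\le d$, and let the labels lie in $[0,1]$. Set every coordinate of $h(x_i)$ to $y_i$, and feed $G_M$ with
$$\xi_j=y_i\epsilon_j\quad(1\le j<K),\qquad \xi_0=\frac{y_i}{p(d-K+1)}\sum_{j=K}^d\epsilon_j .$$
This is a dropout network with a $D$-neuron decoder whose intercepts are all zero. As $M\to\infty$, its output tends to $y_i$ unless the first $K-1$ units are all dropped. In that case, the output tends to $\xi_0$, which has mean $y_i$ and variance $y_i^2q/(p(d-K+1))$. There are finitely many masks, so we may pass to the limit in the loss:
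$$\mathcal L^*(d,D)\le\frac{q^{K}}{p\,(d-K+1)}\le\frac{Kq^K}{pd},\qquad K=2^D\le d. \tag{3}$$

**Theorem 3.** *Let Assumption 1 hold, and let the labels be independent and uniform on $[0,1]$. There are constants $C,d_0$, depending only on $p$, such that the following holds with probability at least $1-2^{-N}$. For all $d\ge d_0$ and all $D$ with $2^D\le d$ and $(D+1)(D+2)\le N$, every optimized network satisfies*
$$\frac{e^{-C(D+1)2^D}}{d}\ \le\ \mathcal V\ \le\ 2\mathcal L^*(d,D)\ \le\ \frac{2\,q^{2^D}}{p\,(d-2^D+1)} .$$

*Proof Sketch.* The upper bound is (3). Counting sign patterns of the polynomials (1) shows that $\Delta_D\ge2^{-O(D+1)}$ with high probability, and Corollary 1 then gives the lower bound. See Appendix A.3, which also proves the next corollary. $\square$

**Corollary 2.** *On the event of Theorem 3, let $d\ge d_0$, $N\ge(\log_2d+2)^2$ and $3\le T\le cd$. The smallest $D$ with $\mathcal L^*(d,D)\le e^{-T}/d$ satisfies*
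$$\log_2T-\log_2\log T-C\ \le\ D\ \le\ \log_2T+C .$$
*In particular, for each fixed $\alpha>1$, reaching the loss $d^{-\alpha}$ takes $(1+o(1))\log_2\log d$ neurons.*

The improvement must stop at the universal bound (2). Our last theorem locates the point where it does.

**Theorem 4.** *Let Assumption 1 hold. If $D\ge\lceil\log_2d\rceil+1$, then $\mathcal L^*(d,D)=q^ds_y^2$ for all labels, however many there are. If $D<\log_2d$ and $\Delta_D>0$, then $\mathcal L^*(d,D)>q^ds_y^2$. The condition $\Delta_D>0$ holds for almost all labels when $N>N_D$.*

The proof is in Appendix A.4.

**Remark.** Our exact thresholds use skip connections, but the doubly exponential behavior does not need them. Appendix A.5 obtains it with an ordinary perceptron of width $4$.

## 4 Numerical Illustration

The case $D=1$ shows the mechanism in its simplest form. Let $\xi_1$ be one copy of a positive label after dropout, and let $\xi_0$ be the rescaled average of the other copies. For large $M$, the decoder
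$$\xi_1+\sigma(\xi_0-M\xi_1)$$
returns the exact label when the first copy survives, and returns the average otherwise. One neuron thus multiplies the variance by about $q$.

The table evaluates (3) and Theorem 4 at $p=1/2$ and $d=1000$, for any number of labels in $[0,1]$. The entries are rounded values of these formulas and involve no training.

| Decoder neurons $D$ | Upper bound on $\mathcal L^*(1000,D)$ |
|---|---|
| 0 (averaging) | $1.0\times10^{-3}$ |
| 2 | $1.3\times10^{-4}$ |
| 4 | $3.1\times10^{-8}$ |
| 6 | $1.2\times10^{-22}$ |
| 8 | $2.3\times10^{-80}$ |
| 11 | $2^{-1000}s_y^2$ (exact) |

## 5 Discussion

We have shown how far the vanishing-variance theorem of Ziyin et al. can be strengthened for dropout with a ReLU decoder. For a fixed decoder and more than $1+D(D+1)/2$ generic labels, their rate $1/d$ is exact. With fewer labels, the true rate is exponential. If the decoder may grow, about $\log_2\log d$ neurons already change the exponent, and about $\log_2 d$ remove every avoidable error.

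Three limitations remain. First, the bounds in Theorem 3 differ by a factor $O(D)$ inside the exponential. Proving Theorem 1 with $\kappa_K=c^K$ would close this gap, and we have not done so. Second, the constructions of Section 3.4 use very large weights. They describe the infimum of the unregularized loss, and we do not claim that gradient descent finds them. Third, our lower bounds require a piecewise affine decoder and say nothing about smooth activations.

## References

- N. Alon and Z. Füredi (1993). Covering the cube by affine hyperplanes. *European J. Combin.* 14.
- R. Arora, P. Bartlett, P. Mianjy and N. Srebro (2020). Dropout: explicit forms and capacity control. arXiv:2003.03397.
- J. Cavazza et al. (2018). Dropout as a low-rank regularizer for matrix factorization. *AISTATS*.
- C. G. Esseen (1968). On the concentration function of a sum of independent random variables. *Z. Wahrsch. Verw. Gebiete* 9.
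- A. Foong, D. Burt, Y. Li and R. Turner (2020). On the expressiveness of approximate inference in Bayesian neural networks. *NeurIPS*.
- A. Frank and É. Tardos (1987). An application of simultaneous Diophantine approximation in combinatorial optimization. *Combinatorica* 7.
- Y. Gal and Z. Ghahramani (2016). Dropout as a Bayesian approximation. *ICML*.
- P. Goldberg and M. Jerrum (1995). Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers. *Machine Learning* 18.
- N. Linial and J. Radhakrishnan (2005). Essential covers of the cube by hyperplanes. *J. Combin. Theory Ser. A* 109.
- O. Manita, M. Peletier, J. Portegies, J. Sanders and A. Senen-Cerda (2022). Universal approximation in dropout neural networks. *JMLR* 23.
- P. Mianjy and R. Arora (2019). On dropout and nuclear norm regularization. *ICML*.
- G. Montúfar, R. Pascanu, K. Cho and Y. Bengio (2014). On the number of linear regions of deep neural networks. *NeurIPS*.
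- N. Srivastava et al. (2014). Dropout: a simple way to prevent neural networks from overfitting. *JMLR* 15.
- T. Tao and V. Vu (2009). Inverse Littlewood–Offord theorems and the condition number of random discrete matrices. *Ann. of Math.* 169.
- M. Telgarsky (2016). Benefits of depth in neural networks. *COLT*.
- H. Warren (1968). Lower bounds for approximation by nonlinear manifolds. *Trans. Amer. Math. Soc.* 133.
- J.-H. Yao (2026). Approximation property of dropout neural networks: Sobolev rates and confidence bounds. arXiv:2610.02253.
- G. Yehuda and A. Yehudayoff (2024). A lower bound for essential covers of the cube. *Combinatorica* 44.
- L. Ziyin, H. Zhang, X. Meng, Y. Lu, E. Xing and M. Ueda (2022). Stochastic neural networks with infinite width are deterministic. arXiv:2201.12724.
- A. Zlokapa et al. (2022). Fault-tolerant neural networks from biological error correction codes. arXiv:2202.12887.

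## A Proofs

We use three classical results.

**Esseen's inequality** (Esseen, 1968). There is an absolute constant $C_0$ such that, for independent real variables $X_j$ with independent copies $X_j'$, and for $t>0$,
$$\sup_s\mathbb P\Big(\Big|\sum_jX_j-s\Big|\le t\Big)\le C_0\Big(\sum_j\mathbb E\min\big\{1,(X_j-X_j')^2/t^2\big\}\Big)^{-1/2}.$$
For $X_j=a_j\epsilon_j$, the $j$-th expectation equals $2pq\min\{1,a_j^2/t^2\}$.

**Dirichlet's theorem.** For reals $\alpha_1,\dots,\alpha_r$ and an integer $\Lambda\ge1$, there is an integer $1\le Q\le\Lambda^r$ such that every $Q\alpha_i$ is within $1/\Lambda$ of an integer.

**Warren's bound** (Warren, 1968, in the form of Goldberg and Jerrum, 1995). If $H\ge P$, then $H$ real polynomials of degree at most $r\ge1$ in $P$ variables realize at most $(8erH/P)^P$ sign vectors in $\{-,0,+\}^H$.

### A.1 Proof of Theorem 1

Write $\lambda=\min(p,q)$. The first lemma is the Alon–Füredi theorem for a biased cube. We include its standard proof.

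**Lemma 1.** *Let $\Pi$ be a polynomial of degree at most $K$ on $\mathbb R^d$ with $\Pi(0)\ne0$. Then $\mathbb P(\Pi(\epsilon)\ne0)\ge\lambda^K$. If $\Pi$ vanishes on $\{0,1\}^d\setminus\{0\}$, then $K\ge d$.*

*Proof.* Using $\epsilon_j^2=\epsilon_j$, we may assume that $\Pi$ is multilinear. Choose a monomial $\prod_{j\in I}\epsilon_j$ of largest degree with a nonzero coefficient. Fixing the coordinates outside $I$ does not change this coefficient. So, whatever those coordinates are, some value of $\epsilon_I$ makes $\Pi$ nonzero. That value has probability at least $\lambda^{|I|}\ge\lambda^K$.

For the second claim, uniqueness of the multilinear representation gives $\Pi=\Pi(0)\prod_j(1-\epsilon_j)$, which has degree $d$. $\square$

**Lemma 2** (Thin slabs are hyperplanes). *Let $m,n\ge1$ be integers, and let $\rho=(8mn)^{-(n+1)}$. Let $|J|\le m$ and $a\in\mathbb R^J$, and put*
$$A=\{\epsilon\in\{0,1\}^J:\ |1-a\cdot\epsilon|\le\rho\}.$$
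*If $\mathbb P(A)>(1-\lambda)^n$, or if $|J|\le n$, then some affine function vanishes on $A$ and is nonzero at the origin.*

*Proof.* Call $B\subseteq J$ *redundant* if no two distinct points of $A$ agree outside $B$. The empty set is redundant. Let $B$ be a redundant set that is maximal under inclusion. Given the coordinates outside $B$, at most one value of $\epsilon_B$ yields a point of $A$. Hence $\mathbb P(A)\le(1-\lambda)^{|B|}$, and under either hypothesis $|B|\le n$.

Let $j\in J\setminus B$. By maximality, two distinct points of $A$ agree outside $B\cup\{j\}$. They differ at $j$, because $B$ is redundant. Subtracting their defining inequalities gives
$$\Big|a_j-\sum_{b\in B}s_{jb}a_b\Big|\le2\rho\qquad\text{for some }s_{jb}\in\{-1,0,1\}. \tag{4}$$
Such a relation holds trivially for $j\in B$.

Apply Dirichlet's theorem to $(a_b)_{b\in B}$ with $\Lambda=8mn$. It gives an integer $1\le Q\le\Lambda^n$, so $Q\rho\le1/\Lambda$. By (4), for every $j\in J$ there is an integer $r_j$ with
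$$|Qa_j-r_j|\le\frac n\Lambda+2Q\rho\le\frac3{8m}.$$
For $\epsilon\in A$, it follows that $|Q-r\cdot\epsilon|\le Q\rho+3/8\le1/2$. Since $Q-r\cdot\epsilon$ is an integer, it is zero. At the origin, this affine function equals $Q\ne0$. $\square$

**Lemma 3** (Alon–Füredi for slabs). *For all $d,K\ge1$ and all $a_1,\dots,a_K\in\mathbb R^d$,*
$$\mathbb P\Big(\min_k|1-a_k\cdot\epsilon|>\frac{(2K)^{-CK}}{\sqrt d}\Big)\ge\frac{\lambda^K}4 .$$

*Proof.* Set
$$R=\Big\lceil\frac{2C_0^2K^2}{pq}\Big\rceil,\quad m=KR,\quad n=\Big\lceil\frac{K\log(1/\lambda)+\log(2K)}{\lambda}\Big\rceil,\quad \rho=(8mn)^{-(n+1)},\quad t=\frac{\rho}{2\sqrt{Rd}} .$$
Then $(1-\lambda)^n\le\lambda^K/(2K)$. Since $m=O_p(K^3)$ and $n=O_p(K)$, we also have $t\ge(2K)^{-CK}/\sqrt d$. Write $\ell_k(\epsilon)=1-a_k\cdot\epsilon$. It suffices to show that $\min_k|\ell_k|>t$ with probability at least $\lambda^K/4$.

*Step 1: choosing the coordinates.* For $J\subseteq\{1,\dots,d\}$, let
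$$\Gamma_k(J)=\sum_{j\notin J}\min\{1,a_{kj}^2/t^2\}.$$
Start with $J=\emptyset$ and with every $k$ unmarked. While some unmarked $k$ has $\Gamma_k(J)<R$, mark it and add to $J$ every $j\notin J$ with $|a_{kj}|>t$. Each round adds fewer than $R$ coordinates, so the final set has $|J|\le m$.

For this final set, every unmarked $k$ has $\Gamma_k(J)\ge R$. Every marked $k$ has $\sum_{j\notin J}a_{kj}^2\le Rt^2$, because this held just after $k$ was marked and $J$ has only grown since. By Cauchy–Schwarz,
$$\sum_{j\notin J}|a_{kj}|\le t\sqrt{Rd}=\rho/2\qquad\text{for marked }k. \tag{5}$$

*Step 2: the marked forms.* For marked $k$, let
$$A_k=\Big\{\epsilon_J:\ \Big|1-\sum_{j\in J}a_{kj}\epsilon_j\Big|\le\rho\Big\}.$$
For each $A_k$ of probability greater than $(1-\lambda)^n$, take the affine function given by Lemma 2. Their product has degree at most $K$ and is nonzero at the origin. By Lemma 1, $\epsilon_J$ avoids all of these sets with probability at least $\lambda^K$. The remaining sets $A_k$ have total probability at most $K(1-\lambda)^n\le\lambda^K/2$.

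So the event $E$ that $\epsilon_J$ avoids every $A_k$ has probability at least $\lambda^K/2$. On $E$, inequality (5) gives $|\ell_k|>\rho/2\ge t$ for all marked $k$, whatever the coordinates outside $J$ are.

*Step 3: the unmarked forms.* Condition on any value of $\epsilon_J$. For unmarked $k$, Esseen's inequality gives
$$\mathbb P\big(|\ell_k|\le t\mid\epsilon_J\big)\le\frac{C_0}{\sqrt{2pqR}}\le\frac1{2K}.$$
Thus all unmarked forms satisfy $|\ell_k|>t$ with conditional probability at least $1/2$. Since $E$ depends only on $\epsilon_J$, the lemma follows. $\square$

*Proof of Theorem 1.* We may assume that $\delta=\min_k|y-c_k|$ is positive. For fixed $x$, there are vectors $\alpha_k\in\mathbb R^d$ with $g_k(W(\epsilon\odot h(x)))=c_k+\alpha_k\cdot\epsilon$. Put $a_k=\alpha_k/(y-c_k)$. For every mask,
$$|f(x,\epsilon)-y|\ \ge\ \min_k|y-c_k-\alpha_k\cdot\epsilon|\ \ge\ \delta\min_k|1-a_k\cdot\epsilon| . \tag{6}$$
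Square this, take expectations and apply Lemma 3. The factor $\lambda^K/4$ is absorbed by increasing $C$. $\square$

### A.2 Proof of Theorem 2

*Part (a).* There are exactly $N_D$ sets $S\subseteq\{1,\dots,D\}$ with $|S|\le2$. Assign distinct reals $t_S$ to them so that every label occurs among the $t_S$. Put
$$w_{0k}=1,\qquad b_0=t_\emptyset,\qquad b_k=t_{\{k\}}-t_\emptyset\ne0,\qquad w_{kl}=\frac{t_{\{l,k\}}-b_0-b_l-b_k}{b_l}\quad(1\le l<k).$$
By (1), $c_S=t_S$ whenever $|S|\le2$.

Fix such an $S$. Let $\chi_k=1$ for $k\in S$ and $\chi_k=-1$ otherwise. Define $v^S\in\mathbb R^{D+1}$ by
$$v^S_0=-|S|,\qquad v^S_k=\chi_k-\sum_{l\in S,\ l<k}w_{kl}\quad(1\le k\le D).$$
By induction on $k$, for all large $s$ the pre-activation of neuron $k$ at $z=sv^S$ is $\chi_ks$ plus a constant. The active set is then $S$, and
$$g(sv^S)=g_S(sv^S)=c_S+s\,(v_0^S+|S|)=t_S .$$
After multiplying $v^S$ by a large constant, we have $g(sv^S)=t_S$ for all $s\ge1$.

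Give each $S$ its own group of $\lfloor d/N_D\rfloor$ dropout units. These units equal $1$ on the inputs with label $t_S$ and $0$ on the other training inputs, and their columns in $W$ equal $v^S$. Leftover columns are zero. The prediction for $x_i$ is exact unless its whole group is dropped, so
$$\mathcal L^*(d,D)\le q^{\lfloor d/N_D\rfloor}\max_i\,(g(0)-y_i)^2 .$$
The decoder does not depend on $d$, so this is $e^{-\Omega(d)}$.

For the converse, consider any optimized network, with mean predictions $\mu_i$. For large $d$, it has $\mathcal L\le s_y^2/4$. The mask $\epsilon=0$ and the triangle inequality give
$$2\mathcal L^*(d,D)\ge\mathcal V\ge\frac{q^d}N\sum_i(g(0)-\mu_i)^2\ge q^d\big(s_y-\sqrt{\mathcal L}\big)^2\ge\frac{q^ds_y^2}4 .$$

*Part (b).* The vector $\theta$ has $N_D+D$ coordinates. For nonzero $\eta_1,\dots,\eta_D$, every polynomial (1) is invariant under
$$b_k\mapsto\eta_kb_k,\qquad w_{kl}\mapsto\eta_kw_{kl}/\eta_l,\qquad w_{0k}\mapsto w_{0k}/\eta_k\qquad(k,l\ge1).$$
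If all $w_{0k}$ are nonzero, we may therefore normalize them to $1$ without changing any intercept. This leaves $N_D$ variables.

Fix $\mathbf S=(S_1,\dots,S_N)$. Any $N>N_D$ polynomials in $N_D$ variables are algebraically dependent. Hence there is a nonzero polynomial $F_{\mathbf S}$ such that
$$F_{\mathbf S}\big(c_{S_1}(\theta),\dots,c_{S_N}(\theta)\big)=0$$
whenever all $w_{0k}$ are nonzero. By continuity, this holds for every $\theta$. Let $F=\prod_{\mathbf S}F_{\mathbf S}$. If $\Delta_D=0$, then the label vector $y$ is a limit of zeros of $F$, so $F(y)=0$. Thus $F(y)\ne0$ implies $\Delta_D>0$.

Averaging $d$ copies of $y_i-\min_jy_j$, with output bias $\min_jy_j$, gives $\mathcal L^*(d,D)=O(1/d)$. For large $d$, every optimized network therefore has $\mathcal L\le\Delta_D^2/4$. Corollary 1 now gives $2\mathcal L^*(d,D)\ge\mathcal V\ge\kappa_{2^D}\Delta_D^2/(4d)$. $\square$

### A.3 Proofs of Theorem 3 and Corollary 2

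**Lemma 4.** *Let the labels be independent and uniform on $[0,1]$. With probability at least $1-2^{-N}$, we have $\Delta_D\ge2^{-9D-31}$ for every $D$ with $(D+1)(D+2)\le N$.*

*Proof.* Fix such a $D$, and let $G=2^{9D+30}$. The number of coordinates of $\theta$ is $P=(D+1)(D+2)/2\le N/2$. Consider the $H=2^D(G+1)\ge P$ polynomials $c_S(\theta)-j/G$, for $S\subseteq\{1,\dots,D\}$ and $0\le j\le G$. Their degrees are at most $D+1\le P$. By Warren's bound, the number of sign vectors they realize is at most
$$(8eH)^P\le(2^{D+6}G)^{N/2}.$$

A sign vector locates every intercept relative to the grid $\{j/G\}$. It therefore determines a set $U\subseteq[0,1]$, of measure at most $3\cdot2^D/G$, that contains every point of $[0,1]$ within $1/G$ of an intercept. These sets do not depend on the labels.

If $\Delta_D<1/(2G)$, then for some $\theta$ at least $3N/4$ labels are within $1/G$ of an intercept. They all lie in one of the sets $U$. By a union bound over the sets $U$ and the subsets of labels, this has probability at most
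$$(2^{D+6}G)^{N/2}\cdot2^N\cdot(2^{D+2}/G)^{3N/4}=2^{-(D+2)N}.$$
The sum of these bounds over $D\ge0$ is at most $2^{-N}$. $\square$

*Proof of Theorem 3.* The two upper bounds are Definition 4 and (3). For the lower bound, work on the event of Lemma 4 and put $K=2^D$, so that $\Delta_D^2\ge2^{-62}K^{-18}$. Let $d_0=2^{65}p^{-1}\sup_{k\ge1}k^{19}q^k$. For $d\ge d_0$, inequality (3) shows that an optimized network has
$$\mathcal L\le\frac{2Kq^K}{pd}\le2^{-64}K^{-18}\le\frac{\Delta_D^2}4 .$$
Corollary 1 gives $\mathcal V\ge2^{-64}K^{-18}\kappa_K/d\ge e^{-C(D+1)2^D}/d$. $\square$

*Proof of Corollary 2.* Choose $C_1=C_1(p)\ge1$ such that $Kq^K/p\le e^{-T}$ whenever $T\ge3$ and $K\ge C_1T$. Let $c=1/(2C_1)$. The interval $[C_1T,2C_1T]$ contains a power of two, and this power is at most $d$. By (3), the smallest admissible $D$ satisfies $D\le\log_2(2C_1T)\le\log_2d$.

Theorem 3 therefore applies to this $D$ and gives $T\le C(D+1)2^D+\log2$. Since $D+1=O_p(\log T)$, we obtain $2^D=\Omega_p(T/\log T)$. The last assertion is the case $T=(\alpha-1)\log d$. $\square$

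### A.4 Proof of Theorem 4

*Sufficiency.* Choose $\beta$ with $y_i+\beta\ge1$ for all $i$, and set every coordinate of $h(x_i)$ to $y_i+\beta$. Apply Proposition 1, with $\lceil\log_2d\rceil$ neurons, to the vector $\epsilon\odot h(x_i)$ padded with zeros. As $M\to\infty$, its output $v$ tends to $y_i+\beta$ if $\epsilon\ne0$, and it equals $0$ if $\epsilon=0$. With one more neuron, form
$$v-\beta+(\bar y+\beta)\,\sigma(1-v).$$
This tends to $y_i$ if $\epsilon\ne0$ and equals $\bar y$ if $\epsilon=0$. The loss tends to $q^ds_y^2$, which matches (2). Any further neurons are left unused.

*Necessity.* Suppose that $\Delta_D>0$ and $\mathcal L^*(d,D)=q^ds_y^2$. Every mask has probability at least $\lambda^d$, so every network satisfies
$$\mathcal L\ge q^ds_y^2+\frac{\lambda^d}N\max_{i,\ \epsilon\ne0}\big(f(x_i,\epsilon)-y_i\big)^2 .$$
Let $\rho=(8d^2)^{-(d+1)}$. A network with loss close enough to the infimum then has $|f(x_i,\epsilon)-y_i|\le\rho\Delta_D$ for all $i$ and all $\epsilon\ne0$.

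By the definition of $\Delta_D$, some label is at distance at least $\Delta_D$ from all intercepts of this network. For that label, (6) shows that $2^D$ slabs $\{|1-a_k\cdot\epsilon|\le\rho\}$ cover $\{0,1\}^d\setminus\{0\}$. Apply Lemma 2 to each slab, with $m=n=d$. The product of the resulting affine functions vanishes at every vertex except the origin. By Lemma 1, $2^D\ge d$.

The statement about almost all labels was proved in Appendix A.2. $\square$

### A.5 Removing the Skip Connections

**Proposition 2.** *Let Assumption 1 hold, let the labels lie in $[0,1]$, and let $L\ge1$ and $K=2^L<d$. Over decoders that are ReLU perceptrons with $L$ hidden layers of width $4$ and no skip connections,*
$$\inf\mathcal L\le\frac{4q^{K+1}}{p\,(d-K)} .$$

*Proof.* Let every unit carry $h=1+y_i\in[1,2]$. For $M\ge4$, the decoder receives
$$v=h\sum_{j=0}^{K-1}M^j\epsilon_{j+1},\qquad u=\frac{h}{p(d-K)}\sum_{j>K}\epsilon_j\in[0,2/p].$$
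Either $v=0$, or $v=\vartheta M^j$ with $0\le j<K$ and $h\le\vartheta\le hM/(M-1)<3$.

For an integer $r\ge1$, let $\phi_r$ be the continuous function on $[0,\infty)$ that equals $t$ for $t\le3M^{r-1}$, equals $t/M^r$ for $t\ge M^r$, and is affine in between. It is a linear combination of $\sigma(t)$, $\sigma(t-3M^{r-1})$ and $\sigma(t-M^r)$. It fixes $0$, and for $0\le j<2r$ it maps $\vartheta M^j$ to $\vartheta M^{j\bmod r}$. Applying $\phi_{K/2},\phi_{K/4},\dots,\phi_1$ in turn takes $L$ layers of three neurons. The result is $\vartheta$ if $v\ne0$, and is $0$ otherwise.

The fourth neuron of the first layer computes $\sigma(u-2v/p)$, and the fourth neurons of the later layers copy it. This value is $u$ if $v=0$, and is $0$ otherwise, because then $v\ge1$. The output is the sum of the two results, minus $1$.

As $M\to\infty$, the output tends to $y_i$ unless the first $K$ units are all dropped. On that event, which has probability $q^K$, the output is $u-1$. Its mean is $y_i$ and its variance is at most $4q/(p(d-K))$. $\square$

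Such a perceptron is a $4L$-neuron decoder, so Corollary 1 and Lemma 4 apply to it. Suppose there are $N\ge(4L+1)(4L+2)$ uniform labels and $d\ge2^{L+1}$. Then, with probability at least $1-2^{-N}$, its optimal loss is $\exp(-2^{\Theta(L)})/d$ as $L\to\infty$.
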